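# Genome-wide significance for pleiotropic linkage in sib pairs: a Lander–Kruglyak formula uniform in the number of traits

Claude

*Autonomous unpublished manuscript*

## Abstract

A linkage peak must be judged against the maximum of a whole genome scan. We solve this problem for the likelihood ratio test in the single factor variance components model with $k$ normally distributed traits. We assume sib pairs, complete identity by descent information and Haldane's map function, and we work with the large-sample limit of the scan. If a threshold $x$ has pointwise P value $\alpha$, then on a genome of $L$ Morgans its genome-wide P value is
$$(1+o(1))\,[1-\exp\{-4L(x-2k)\alpha\}]\qquad\text{as }\alpha\to0 .$$
The error is uniform in $k$, in the positive definite polygenic and environmental covariance matrices, and in the genome, provided chromosome lengths are bounded below. Consequently no fixed pointwise level controls the genome-wide error for all $k$. We also give bounds that hold at every positive threshold and for every set of test positions.

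## 1. Introduction and main results

A linkage study computes a likelihood ratio test statistic (LRT) along the genome and reports its peaks. Let $\alpha(x)$ be the null probability that the LRT exceeds $x$ at one given position, and $\alpha_{\rm gw}(x)$ the probability that it does so somewhere. For one trait measured on sib pairs, the two are related to leading order by
$$\alpha_{\rm gw}(x)\approx1-\exp\{-4Lx\,\alpha(x)\}.$$
This relation underlies the usual reporting standards (Feingold *and others*, 1993; Lander and Kruglyak, 1995).

With several traits, a common choice is the single factor, or complete pleiotropy, model. Han and Chang (2008) showed that its pointwise null distribution is not the chi-square mixture that had been assumed. The alternative is a nonconvex cone, and the distribution depends on the nuisance covariance matrices. They proposed a way to simulate $\alpha(x)$ at one prespecified position, which leaves the genome-wide question open.

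Approximations are available for scans with a fixed number of degrees of freedom (Dupuis and Siegmund, 1999), and high-level asymptotics are known for Gaussian fields of fixed dimension (Piterbarg, 1996). Ekvall *and others* (2026) give general conditions under which a scanned LRT converges to a supremum over cones. These results concern a fixed model. Uniformity in $k$ is a different problem, because for large $k$ the relevant thresholds lie near the edge of a random matrix spectrum. Chen and Pu (2026) obtained a sharp extreme value limit for the Airy$_1$ process, which has Tracy–Widom marginals but is not the process that arises here.

Throughout, $\alpha$ and $\alpha_{\rm gw}$ refer to the limiting scan of Section 2.1, obtained by letting the number of sib pairs tend to infinity for each $k$.

**Theorem 1.** *For every $\varepsilon>0$ and $L_0>0$ there is $\alpha_0>0$ with the following property. Let $k\ge1$, let the polygenic and environmental covariance matrices $G$ and $E$ be positive definite, and let the genome consist of chromosomes of length at least $L_0$ with total length $L$. If $\alpha(x)\le\alpha_0$, then $x>2k$ and*
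$$\left|\frac{\alpha_{\rm gw}(x)}{1-\exp\{-4L(x-2k)\alpha(x)\}}-1\right|\le\varepsilon .$$

Thus $G$ and $E$ enter only through the pointwise P value, and each trait subtracts two from the multiplier $x$. This subtraction is negligible when $k$ is fixed and $x\to\infty$. When $k$ is large, it changes the order of magnitude.

**Corollary 1.** *Fix the genome and let $k\to\infty$, with arbitrary positive definite $G$ and $E$. At any fixed pointwise level in $(0,1/2)$, the genome-wide error tends to one. The threshold for any fixed genome-wide level in $(0,1)$ is*
$$x=2k+(1+o(1))\,(2k)^{1/3}(\log k)^{2/3}.$$

The next result needs no limit in the threshold. Let $\bar\Phi$ be the standard normal tail probability, and let $P_1(t)$ be the probability that the one-trait normal score process exceeds $t$ somewhere on the positions tested.

**Theorem 2.** *For every $k$, all positive definite $G$ and $E$, every $x>0$ and every set of test positions,*
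$$P_1\big(\bar\Phi^{-1}(\alpha(x))\big)\le\alpha_{\rm gw}(x)\le\alpha(x)\,\frac{P_1(\sqrt x)}{\bar\Phi(\sqrt x)} .$$

The lower bound is an application of the exit time inequality of Borell (1985). It shows that converting a multivariate P value to an "equivalent" one-trait LOD score can only overstate genome-wide significance.

Section 3 gives the random matrix estimates. Section 4 studies the null distribution along rays normal to the parameter cone, and Section 5 converts the result into crossing probabilities. Section 6 describes how to use the theorems.

## 2. Background

### 2.1. *The single factor model along a chromosome*

Each sib has covariance matrix $A+G+E$, where $A=aa^T$. The covariance between sibs is $\pi A+G/2$, where $\pi$ is their identity by descent proportion at the tested position. Under the null hypothesis, $A=0$ and the traits are independent of the sharing process. Chromosomes are independent. On one chromosome, Haldane's model gives $\pi(z)$ mean $1/2$ and covariance $e^{-4|z-z'|}/8$.

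Given $\pi$, the sum and difference of the two trait vectors, divided by $\sqrt2$, are independent. Their covariance matrices are $\Sigma_1+(\pi-\frac12)A$ and $\Sigma_2-(\pi-\frac12)A$, where
$$\Sigma_1=\tfrac32(A+G)+E,\qquad \Sigma_2=\tfrac12(A+G)+E .$$
At $A=0$, the score for $A$ is orthogonal to the scores for the mean, $\Sigma_1$ and $\Sigma_2$, because $\pi-\frac12$ is centered. Put $B_j=\Sigma_j^{-1}/4$ and $B(a,b)=(a^TB_1b,\,a^TB_2b)\in\mathbb R^2$. The normalized score for $A$ converges to a centered Gaussian process $H(z)$ of symmetric matrices with
$$\operatorname{Cov}\big(a^TH(z)a,\;b^TH(z')b\big)=e^{-4|z-z'|}\,|B(a,b)|^2. \tag{1}$$

By the usual quadratic approximation (Chernoff, 1954; Self and Liang, 1987), the LRTs at finitely many positions converge jointly to
$$\sup_a\{2a^TH(z)a-|B(a,a)|^2\}=T(H(z))_+^2,\qquad T(H)=\max_{|B(a,a)|=1}a^THa .$$
With $t=\sqrt x$, we define $\alpha=\mathbb P(T(H)>t)$ and $\alpha_{\rm gw}=\mathbb P(\sup_zT(H(z))>t)$.

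### 2.2. *Frames and conventions*

We write $\preceq$ for the positive semidefinite order. Since $B_1\preceq B_2\preceq3B_1$, there are coordinates in which $B_1=\operatorname{diag}(\cos\gamma_i)$ and $B_2=\operatorname{diag}(\sin\gamma_i)$, with $\pi/4\le\gamma_i\le\arctan3$. The interval $J=[\min\gamma_i,\max\gamma_i]$ has length at most $\arctan\frac12$.

Rotating the pair $(B_1,B_2)$ does not change (1). To form the *frame* $\theta$, rotate the pair through the angle $\theta$ and rescale the coordinates so that the first matrix becomes $I$. The second becomes $R=\operatorname{diag}(R_i)$ with $R_i=\tan(\gamma_i-\theta)$. In this frame,
$$T(H)=\max_{|a|=1}\frac{a^THa}{\sqrt{1+(a^TRa)^2}} .$$
The covariance operator of $H$ is $\mathcal C(Y)=Y+RYR$. Its entries on and above the diagonal are independent, with variances $(1+\delta_{ij})(1+R_iR_j)/2$.

For $\theta\in J$ we have $\|R\|\le\frac12$. Exactly one $\theta_0\in J$ has $\operatorname{tr}R=0$, and we call this frame *balanced*. For $\theta$ in or near $J$, $|\operatorname{tr}R|\asymp k|\theta-\theta_0|$.

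Put
$$t_0=\sqrt{2k},\qquad \kappa(r)=\sqrt{r^2-2k},\qquad \Psi(r)=\int_{t_0}^r\kappa(s)\,ds,$$
and abbreviate $\kappa=\kappa(t)$, $\Psi=\Psi(t)$ and $\Delta=t-t_0$. Then $\Delta\asymp\kappa^2/t$ and $\Psi\asymp\kappa\Delta$. The function $\Psi$ is the large deviation rate of the top eigenvalue of the Gaussian orthogonal ensemble (Ben Arous *and others*, 2001).

We prove uniform statements by considering arbitrary sequences of $(k,G,E,t)$, passing to subsequences when convenient. We use the following terms.

- A sequence is *high* if $t>t_0$ and $\Psi\to\infty$. Then $\kappa/k^{1/6}\to\infty$ and $1/\Delta=o(\kappa)$.
- A level $r$ is *comparable* if $r-t_0\asymp\Delta$. Then $r\asymp t$ and $\kappa(r)\asymp\kappa$.
- A frame is *good* if $\theta\in J$ and $\operatorname{tr}R=o(\kappa t)$.

Along a high sequence we may assume one of two cases. Either $t^2/k\to\infty$, and every $\theta\in J$ is good, or $t^2\asymp k\to\infty$, and $\theta\in J$ is good when $\theta-\theta_0=o(\kappa/t)$.

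"Whp" means with probability tending to one. "Overwhelming probability" means $1-O(k^{-D})$ for every $D$. We also use the Gaussian covariance identity: if $X$ is centered with covariance $C$ and $X'$ is an independent copy, then
$$\operatorname{Cov}(F_1(X),F_2(X))=\int_0^1\mathbb E\big\langle\nabla F_1(X),\,C\,\nabla F_2(sX+\sqrt{1-s^2}X')\big\rangle\,ds. \tag{2}$$

## 3. Random matrix estimates

### 3.1. *The edge of the spectrum*

We need a special case of Alt *and others* (2020; Remark 2.5, Theorems 2.6 and 2.11, and Corollaries 2.7 and 2.9 in the arXiv version). Let $X$ be real symmetric with independent centered Gaussian entries of variances $s_{ij}\asymp1/k$. For $\operatorname{Im}w>0$, let $m_i(w)$ be the solution with positive imaginary parts of
$$-1/m_i=w+\textstyle\sum_js_{ij}m_j. \tag{3}$$
Suppose the $m_i$ are uniformly bounded. Let $\tau$ be the top of the support of the measure with Stieltjes transform $k^{-1}\sum m_i$, and put $D(w)=(X-w)^{-1}-\operatorname{diag}(m_i)$. As $k\to\infty$, the following hold.

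- **(E1)** For some $c_k\asymp1$, $c_kk^{2/3}(\lambda_{\max}(X)-\tau)$ converges to the Tracy–Widom law. Also $\lambda_{\max}(X)\le\tau+k^{-1/2}$ with overwhelming probability.
- **(E2)** If $e$ is a deterministic unit vector, $w=\tau+o(1)$ and $\operatorname{Im}w=k^{-2/3}$, then $e^TD(w)e\to0$ in probability.
- **(E3)** If $Q$ is deterministic with bounded norm and $k^{-1/4}\le w-\tau=o(1)$, then $k^{-1}\operatorname{tr}QD(w)=O(k^{-1/2})$ with overwhelming probability.

Let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law on $[-2,2]$. Put $\bar R=k^{-1}\operatorname{tr}R$ and $\bar m_j=k^{-1}\sum_iR_i^jm_i$.

**Lemma 1.** *(a) Suppose $k\to\infty$, $\|R\|\le\frac12+o(1)$ and $\epsilon:=\bar R^2+1/k\to0$. Then (E1)–(E3) apply to $X=2H/t_0$. Moreover $\tau=2+O(\epsilon)$ and, uniformly in $w$,*
$$m_i=m_{\rm sc}+o(1),\qquad \bar m_0=m_{\rm sc}+O(\sqrt\epsilon),\qquad \bar m_1=O(|\bar R|+1/k).$$

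*(b) Along a high sequence, in a good frame, let $r$ be comparable and let $e$ be a deterministic unit vector. Then $H+\frac r3ee^T\preceq rI$ whp.*

*Proof.* (a) Here $s_{ij}=(1+\delta_{ij})(1+R_iR_j)/k$. The imaginary part of (3) and the Perron–Frobenius theorem show that the matrix $(|m_i|s_{ij}|m_j|)$ has norm at most one. Since $(s_{ij}-1/k)$ is positive semidefinite, $k^{-1}\sum|m_i|^2\le1$. Hence $|\bar m_0|\le1$ and $|\bar m_j|\le2^{-j}+o(1)$.

Multiply (3) by $m_i$ and by $R_im_i$, and average over $i$. This gives
$$-1=(w+\bar m_0)\bar m_0+\bar m_1^2+O(1/k),\qquad -\bar R=(w+\bar m_0+\bar m_2)\bar m_1+O(1/k).$$
The first equation implies $|w+\bar m_0|\ge\frac34-o(1)$. The second then gives the bound on $\bar m_1$. Therefore
$$\bar m_0^2+w\bar m_0+1=O(\epsilon).$$
As $\bar m_0$ lies in the upper half of the unit disc, $\bar m_0=m_{\rm sc}+O(\sqrt\epsilon)$. Equation (3) now gives $m_i=m_{\rm sc}+o(1)$, so the $m_i$ are bounded.

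The last display prevents $\bar m_0$ from being real at $w=2-C\epsilon$, for a large constant $C$. Thus $\tau\ge2-C\epsilon$. For the reverse bound, put $u_i=1+\rho R_i$ with $\rho=\bar R/(1-k^{-1}\operatorname{tr}R^2)$. Then $1/u_i+\sum_js_{ij}u_j\le\tau':=2+C\epsilon$. The iterates from zero of the map $v\mapsto(1/(\tau'-\sum_js_{ij}v_j))_i$ increase and are bounded by $u$. Their limit is the moment series of $-m(\tau')$, so this series converges and $\tau\le\tau'$.

(b) If $t^2/k\to\infty$, use $\|H\|=O_P(\sqrt k)$. Otherwise (a) applies, and both $t_0\epsilon$ and $k^{-1/6}$ are $o(\Delta)$. We can therefore choose a deterministic $r_0\le r$ with $r_0/t_0\to1$ and $r_0-\lambda_{\max}(H)\ge k^{-1/6}$ whp.

For $y\ge\eta$ we have $1/y\le(y+\eta)/(y^2+\eta^2)$. Apply this with $\eta=k^{-2/3}$ to the eigenvalues of $2r_0/t_0-X$. By (E2) and $m_{\rm sc}(2)=-1$,
$$e^T(r_0-H)^{-1}e\le(2+o_P(1))/t_0 .$$
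Hence $H+\frac{r_0}3ee^T\preceq r_0I$ whp, which implies the claim. ∎

### 3.2. *Weighting by a determinant*

Let $V$ be a subspace of codimension at most two, and let a subscript $V$ denote compression to it. Write $\det_+S=\det S\cdot\mathbf 1\{S\succeq0\}$ and
$$p_V(y_1,y_2)=\mathbb E\det\nolimits_+(y_1I+y_2R-H)_V .$$
By Prékopa's theorem, $p_V$ is log-concave. Let $\nu$ be the probability measure with density $\det_+(t-H_V)/p_V(t,0)$ with respect to $\mathbb P$.

Two inequalities will be used repeatedly. First, suppose a symmetric matrix $\tilde H$ is jointly Gaussian with $H_V$, and $\operatorname{Cov}(a^T\tilde Ha,b^TH_Vb)\ge0$ for all $a,b$. Then for deterministic $Q$,
$$\nu(\tilde H\preceq Q)\ge\mathbb P(\tilde H\preceq Q). \tag{4}$$
Indeed, the weight and the indicator both decrease in the semidefinite order. After smoothing, their gradients are negative semidefinite, so the integrand of (2) is nonnegative. This is the argument of Pitt (1982), applied to matrices.

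Second, suppose a centered real variable $Y$ of bounded variance is jointly Gaussian with $H_V$, and $\mathbb E[YH_V]\preceq I$. A Gaussian shift of the mean gives
$$\mathbb E\big[\det\nolimits_+(t-H_V)\,e^{-Y/t}\big]\le C\,p_V(t+1/t,0). \tag{5}$$

**Lemma 2.** *Along a high sequence, in a good frame, let $r$ be comparable. Then under $\nu$,*
$$\operatorname{tr}(r-H_V)^{-1}=r-\kappa(r)+o_P(\kappa).$$
*Moreover,*
$$\nabla\log p_V(t,0)=(t-\kappa,0)+o(\kappa). \tag{6}$$

*Proof.* Put $\Gamma(r)=(r-H_V)^{-1}$ and $g_j(r)=\operatorname{tr}R_V^j\Gamma(r)$, and define
$$U_0=(r-g_0)^2+g_1^2-(r^2-2\dim V),\qquad U_1=g_1(2r-g_0-g_2)-2\operatorname{tr}R_V .$$
For a fixed symmetric $S$,
$$2\,\mathbb E[H_VSH_V]=(\operatorname{tr}S)I+(\operatorname{tr}R_VS)R_V+S+R_VSR_V .$$

Let $u(H_V)$ be bounded and Lipschitz, and supported where both $r-H_V$ and $t-H_V$ are at least $c\Delta I$. On this support, $\Gamma(r)$ and $\Gamma(t)$ are bounded by constant multiples of each other. Apply Gaussian integration by parts to $\operatorname{tr}QH_V\Gamma=r\operatorname{tr}Q\Gamma-\operatorname{tr}Q$, with $Q=I$ and $Q=R_V$. The logarithmic gradient of the weight is $-\Gamma(t)$, so for $j=0,1$,
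$$|\mathbb E_\nu uU_j|\le C\,\mathbb E_\nu\big[\,|u|\operatorname{tr}\Gamma^2+\|\Gamma\|_F\|\nabla u\|_F\big]. \tag{7}$$

*An a priori bound.* Fix $\varepsilon>0$ with $\min(r,t)\ge t_0+4\varepsilon\Delta$, and put $r'=t_0+3\varepsilon\Delta$. Let $\chi$ be the function of $\lambda_{\max}(H_V)$ that equals one below $t_0+\varepsilon\Delta$, equals zero above $t_0+2\varepsilon\Delta$, and is linear in between. Lemma 1(b) and (4) give $\nu(\chi=1)\to1$.

Put $U=|r-g_0(r)|+|r'-g_0(r')|$. On the support of $\chi$, the resolvent identity gives
$$\operatorname{tr}\Gamma(r)^2+\operatorname{tr}\Gamma(r')^2\le C\operatorname{tr}\Gamma(r)\Gamma(r')=C\,\frac{g_0(r')-g_0(r)}{r-r'}\le\frac{CU}\Delta .$$
Using (7) at $r$ and at $r'$, with $j=0$ and $u=\chi^2$, we obtain
$$\mathbb E_\nu\chi^2\{U^2+g_1(r)^2\}\le C\big(\kappa^2+\Delta^{-1}\mathbb E_\nu\chi^2U+\Delta^{-2}\big).$$
Since $1/\Delta=o(\kappa)$, the left side is $O(\kappa^2)$. Thus $\xi=(r-g_0(r),g_1(r))/\kappa$ is tight, and
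$$\mathbb E_\nu\chi^2\operatorname{tr}\Gamma(r)^2=O(\kappa/\Delta)=o(\kappa^2). \tag{8}$$

*The limit of $\xi$.* Take $u=\chi^2\psi(\xi)$, where $\psi$ is a fixed Lipschitz function of compact support. On the support of $\chi$ we have $\|\nabla g_j\|_F\le C\|\Gamma\|_F/\Delta$, so the right side of (7) is $o(\kappa^2)$. The case $j=0$, for all $\psi$, shows that
$$|\xi|=\kappa(r)/\kappa+o_P(1).$$

This holds at every comparable level, including $r'$. Since $\kappa(r')\le\sqrt{3\varepsilon}\,\kappa$,
$$g_0(r)\le g_0(r')\le r+\sqrt{3\varepsilon}\,\kappa+o_P(\kappa).$$
As $\varepsilon$ can be arbitrarily small, $\xi_1\ge-o_P(1)$.

Because $g_2\le g_0/4$, it follows that $2r-g_0-g_2\ge r/2$ whp. The same quantity is $O(r)$ on the support of $u$. Now take $j=1$ and $\psi(\xi)=\xi_2\psi_1(\xi)$ with $\psi_1\ge0$, and divide (7) by $\kappa r$. Since $\operatorname{tr}R_V=o(\kappa r)$, we get $\xi_2=o_P(1)$. Therefore $\xi_1=\kappa(r)/\kappa+o_P(1)$, which is the first claim.

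*The gradient.* Fix $h\in\mathbb R^2$, and put $\Gamma=\Gamma(t)$. The estimates just proved, together with (8), give
$$\frac{p_V((t,0)+h/\kappa)}{p_V(t,0)}\ge\mathbb E_\nu\det\nolimits_+\!\big(I+\kappa^{-1}\Gamma^{1/2}(h_1I+h_2R_V)\Gamma^{1/2}\big)\ge(1-o(1))\,e^{h_1(t-\kappa)/\kappa}.$$
By concavity, the logarithm of the left side is at most $h\cdot\nabla\log p_V(t,0)/\kappa$. Taking $h=(\pm1,0)$ and $h=(0,\pm1)$ proves (6). ∎

## 4. Geometry of the null distribution

### 4.1. *Rays normal to the parameter cone*

Fix $a$ with $|B(a,a)|=1$, and use the frame $\theta(a)=\arg B(a,a)\in J$. In this frame $|a|=1$. The vector $v=Ra$ is orthogonal to $a$ and has $|v|\le\frac12$. Put $H^\circ=H-\mathbb E[H\mid Ha]$, so that $H^\circ a=0$.

The point $a$ is critical, with value $r$, for the maximization defining $T$ exactly when $Ha=ra$. Equivalently,
$$H=r\,\mathcal C(aa^T)+H^\circ=r(aa^T+vv^T)+H^\circ. \tag{9}$$
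As $r$ varies, (9) traces a line. It has unit speed in coordinates in which $H$ is standard Gaussian. For $h\perp a$, the objective at $a+h$ equals
$$r-h^T\{r(I+vv^T)-H^\circ\}h+O(|h|^3),$$
and the metric induced by the covariance is $2h^T(I+vv^T)h$.

The maximizing matrix $aa^T$ is almost surely unique. Let $\varphi$ be the standard normal density. The area formula, applied to (9), shows that the joint law of the maximizer, the residual $H^\circ$ and the maximum $T$ is
$$c_k\,\frac{\operatorname{vol}(da)}{1+|v|^2}\;\mathbb P_a(dH^\circ)\;q(r)\,dr. \tag{10}$$
Here $\operatorname{vol}$ is volume in the induced metric, $\mathbb P_a$ is the Gaussian law of $H^\circ$ for fixed $a$, and
$$q(r)=\varphi(r)\det\nolimits_{a^\perp}\{r(I+vv^T)-H^\circ\}\;\mathbf 1\{a\text{ is a global maximizer for (9)}\}.$$
This is the usual tube, or Kac–Rice, decomposition (Kuriki and Takemura, 2001; Azaïs and Wschebor, 2008). It defines the density $f$ of $T$ and the conditional law given $T=t$.

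Increasing $r$ in (9) raises the objective at $a$ at least as much as anywhere else, so the indicator is nondecreasing in $r$. For it to equal one, it is necessary that $r(I+vv^T)-H^\circ\succeq0$ on $a^\perp$. Hence $q/\varphi$ is nondecreasing. When $r>0$, a sufficient condition is $r(I-vv^T)-H^\circ\succeq0$, since this gives $H\preceq rI$.

**Proposition 1.** *Along a high sequence, fix $\delta\in(0,1)$. Given $T=t$, whp $q$ is positive on $[t_0+\delta\Delta,\,t+\Delta]$, and uniformly on this interval*
$$(\log q)'(r)=-\kappa(r)+o_P(\kappa).$$

*Proof.* For $k=1$ we have $q=\varphi$, so assume $k\ge2$. Choose a unit vector $e\perp a$ such that $v$ is a multiple of $e$, and let $V=\{a,e\}^\perp$. Then $B(a,b)=0$ for $b\in V$. It follows that $H_V$ is independent of $Ha$, that $H_V^\circ=H_V$, and that (4) applies to $\tilde H=H^\circ$.

Taking a Schur complement, write
$$q(t)=\varphi(t)\det\nolimits_+(t-H_V)\,W,\qquad 0\le W\le(\tfrac54t-Y)_+\le2te^{-Y/t},$$
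where $Y=e^TH^\circ e$. Since $\mathbb E[YH_V]=(Ree^TR)_V\preceq I$, inequality (5) gives, for every $a$,
$$\mathbb E[\det\nolimits_+(t-H_V)W]\le Ct\,p_V(t+1/t,0). \tag{11}$$

*Step 1: the claim holds given any $a$ whose frame is good.* Let $r$ be comparable. The matrices $H$ and $2H^\circ-H$ have the same law, and their average is $H^\circ$. By Lemma 1(b),
$$H^\circ+\tfrac r3ee^T\preceq rI \tag{12}$$
whp. By (4), this also holds whp under $\nu$.

At $r=t$, (12) gives $W\ge t/3$. By (5), (6) and log-concavity, $\mathbb E_\nu e^{-Y/t}$ is bounded. Thus $W/\mathbb E_\nu W$ is bounded in $L^2(\nu)$. This ratio is the density, with respect to $\nu$, of the law of $H^\circ$ given $a$ and $T=t$. So it suffices to prove the claim under $\nu$.

Apply (12) at $r=t_0+\delta\Delta/2$. Whp, $q$ is positive above this level, and all roots $\lambda_i$ of $r\mapsto\det_{a^\perp}\{r(I+vv^T)-H^\circ\}$ lie at or below it. These roots interlace the eigenvalues of $H_V$. Hence for $r\ge t_0+\delta\Delta$,
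$$(\log q)'(r)=-r+\sum_i\frac1{r-\lambda_i}=-r+\operatorname{tr}(r-H_V)^{-1}+O(1/\Delta).$$
Lemma 2 gives the claim at each level. The trace is monotone in $r$, and $r-\kappa(r)$ varies by $O(\sqrt\varepsilon\,\kappa)$ on subintervals of length $\varepsilon\Delta$. So the estimate is uniform.

*Step 2: given $T=t$, the frame of the maximizer is good whp.* Only the case $t^2\asymp k$ needs proof. From now on use the balanced frame, including in the definition of $p_V$. Normalize $|a|=1$, and put
$$\vartheta=\theta(a)-\theta_0,\qquad s=a^TRa=\tan\vartheta .$$
We must show that $s=o_P(\kappa/t)$.

The inner product of the frame $\theta(a)$ is given by $Q=I\cos\vartheta+R\sin\vartheta$. Let $\sigma$ be the uniform law on the sphere. Up to a constant and a factor bounded above and below,
$$\operatorname{vol}(da)=(\det Q)^{1/2}(a^TQa)^{-k/2}\,\sigma(da).$$
The change of frame also divides determinants on $V$ by $\det Q_V\asymp\det Q$. Finally, $(a^TQa)Q=I+sR$. Put $y=(\cos\vartheta,\sin\vartheta)$. By (10), (11) and Step 1, the conditional density of $a$ with respect to $\sigma$ is proportional to a function $D(a)$ such that
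$$\begin{aligned}D(a)&\le C\det(I+sR)^{-1/2}\,p_V((t+1/t)y)&&\text{for all }a,\\ D(a)&\ge c\det(I+sR)^{-1/2}\,p_V(ty)&&\text{if }|s|\le2k^{-1/2}.\end{aligned}$$

Next we remove the dependence on $V$. Let $p=\mathbb E\det_+(t-H)$. On the event $H\preceq(t-\Delta/2)I$ we have $\det(t-H)\ge(\Delta/2)^2\det(t-H_V)$. By (4) and Lemma 1(b), $p\ge c\Delta^2p_V(t,0)$. Conversely, Fischer's inequality gives
$$\det\nolimits_+(t-H)\le t^2e^{-Y'/t}\det\nolimits_+(t-H_V),\qquad Y'=\operatorname{tr}H_{V^\perp}.$$
By (5) and (6), $p\le Ct^2p_V(t,0)$. Thus $p_V(t,0)=p\,e^{o(\kappa)}$, uniformly in $V$.

Monotonicity in the first argument, log-concavity and (6) give
$$p_V((t+1/t)y)\le C\,p_V(t,0)\,e^{o(\kappa)t|s|}.$$
If $|s|\le2k^{-1/2}$, the frame $\theta(a)$ is good, and (6) in that frame reads $\nabla\log p_V(ty)=(t-\kappa)y+o(\kappa)$. The vector $(t,0)-ty$ is bounded and has nonpositive inner product with $y$. Concavity therefore gives $p_V(ty)\ge p_V(t,0)e^{-o(\kappa)}$.

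It remains to integrate. Because $\operatorname{tr}R=0$ and $\|R\|\le\frac12$, the average of a convex function over the $R_i$ is at most its average over $\pm\frac12$. This and the arithmetic–geometric mean inequality give
$$1\le\det(I+sR)^{-1/2}\le(1-s^2/4)^{-k/4}\le e^{ks^2/15}.$$
The same convexity, in Chernoff's bound for $\sum(R_i-u)Z_i^2$ with $Z_i$ standard normal, gives for $0<u<\frac12$
$$\sigma(|s|>u)\le2(1-4u^2)^{k/4}\le2e^{-ku^2}.$$
In particular $\sigma(|s|\le2k^{-1/2})\ge\frac12$. Fix $\varepsilon>0$ and take $u=\varepsilon\kappa/t$. On $\{|s|>u\}$ we have $o(\kappa)t|s|=o(ks^2)$, so
$$\mathbb P(|s|>u\mid T=t)\le e^{o(\kappa)}\int_{|s|>u}e^{ks^2/2}\,d\sigma\le e^{o(\kappa)-c\varepsilon^2\kappa^2}\to0. \qquad∎$$

### 4.2. *The pointwise tail*

**Proposition 2.** *A sequence has $\alpha\to0$ if and only if it is eventually high. In that case, uniformly for bounded $c$,*
$$\frac{f(t+c/\kappa)}{f(t)}\to e^{-c},\qquad \alpha\sim\frac{f(t)}\kappa,\qquad \log\alpha\sim-\Psi .$$

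*Proof.* Along a high sequence, (10) and Proposition 1 give
$$\frac{f(t+c/\kappa)}{f(t)}\ge\mathbb E\Big[\frac{q(t+c/\kappa)}{q(t)}\,\Big|\,T=t\Big]\ge e^{-c}-o(1).$$
The level $t+c/\kappa$ is also high, and $\kappa(t+c/\kappa)\sim\kappa$. Exchanging the two levels proves the first limit.

This limit holds along every high sequence. So $f$ decreases geometrically along the points $r_1=t$, $r_{j+1}=r_j+1/\kappa(r_j)$, and dominated convergence gives $\alpha\sim f(t)/\kappa$. Thus the hazard rate of $T$ at $r$ is $(1+o(1))\kappa(r)$, uniformly as $\Psi(r)\to\infty$.

The remaining claims follow by integrating the hazard rate, once we show that $\alpha$ stays away from zero when $t\le t_0$ or $\Psi$ is bounded. If $k$ is bounded, then so is $t$, and $\alpha\ge\bar\Phi(t)$. Suppose instead that $k\to\infty$, so that $t\le t_0+Ck^{-1/6}$.

In the balanced frame, let $\lambda$ be the top eigenvalue of $H$ and $a$ a corresponding unit eigenvector. Lemma 1(a) gives $\lambda=t_0+O_P(k^{-1/6})$. Applied in the frames $\theta_0+\vartheta$ with $\vartheta=\pm k^{-1/3}$, it also gives
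$$H\preceq\{t_0+O_P(k^{-1/6})\}(I\cos\vartheta+R\sin\vartheta).$$
Evaluating both inequalities at $a$ shows that $a^TRa=O_P(k^{-1/3})$. Hence $T\ge t_0-O_P(k^{-1/6})$.

We can therefore fix $K$ with $\mathbb P(T\le t_0-Kk^{-1/6})\le\frac12$. On the other hand, $T\le\lambda_+$ and the Tracy–Widom law has full support, so $\mathbb P(T\le t_0-(K+1)k^{-1/6})$ stays away from zero. Since $T$ is a convex function of $H$, the function $r\mapsto\Phi^{-1}(\mathbb P(T\le r))$ is concave (Ehrhard, 1983). These two values bound it from above at $t_0+Ck^{-1/6}$, as required. ∎

## 5. From one position to the genome

Put $\mu=4\kappa^2\alpha$. Along a high sequence, $\mu\sim4\kappa f(t)$.

### 5.1. *Short segments*

**Proposition 3.** *Along a high sequence, suppose that $\kappa^2\ell\to\infty$ and that $\kappa^2\ell\le e^{(1-\delta)\Psi}$ for a fixed $\delta\in(0,1)$. Then*
$$\mathbb P\Big(\sup_{0\le z\le\ell}T(H(z))>t\Big)\sim\mu\ell\to0 .$$

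*Proof.* In standardized coordinates, $H(z)$ is an Ornstein–Uhlenbeck process with Dirichlet form $4\mathbb E|\nabla u|^2$. Let $\zeta$ be its hitting time of the open set $\{T>t\}$. The Dirichlet principle (Fukushima *and others*, 2011, Sections 2.1 and 4.2) states that for $\lambda>0$,
$$\lambda\,\mathbb Ee^{-\lambda\zeta}=\min\{4\mathbb E|\nabla u|^2+\lambda\mathbb Eu^2:\ u=1\text{ on }\{T>t\}\}. \tag{13}$$
The minimum is over the Gaussian Sobolev space. Take $\lambda=y/\ell$ with $y>0$ fixed. We show that (13) is asymptotic to $\mu$.

For the upper bound, fix $M$ and use
$$u=\min\Big\{1,\ \frac{(e^{\kappa(T-t)}-e^{-M})_+}{1-e^{-M}}\Big\}.$$
Since $|\nabla T|=1$ almost everywhere, Proposition 2 gives $4\mathbb E|\nabla u|^2\sim\mu/(1-e^{-M})$. Also $\lambda\mathbb Eu^2=O(\lambda\alpha)=o(\mu)$. Now let $M\to\infty$.

For the lower bound, use (10) and keep only the derivative along each ray. The parametrization (9) is a local diffeomorphism where $q>0$, so $u$ is absolutely continuous along almost every ray. Consider a ray on which the conclusion of Proposition 1 holds down to $r_1=t_0+\delta\Delta/3$. By convexity, $\Psi(r_1)\le\delta\Psi/3$. Therefore
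$$\int_{r_1}^t\frac{dr}{q(r)}\sim\frac1{\kappa q(t)},\qquad q\ge q(t)e^{(1-\delta/2)\Psi}\ \text{ on }[r_1,r_1+1/\kappa].$$

Fix $\varepsilon>0$. If $u\ge\varepsilon$ throughout the last interval, then $\lambda\int u^2q\gg\kappa q(t)$ by the assumption on $\ell$. Otherwise $u$ rises from below $\varepsilon$ to $1$ within $[r_1,t]$, and the Cauchy–Schwarz inequality gives
$$4\int(u')^2q\ge(4-o(1))(1-\varepsilon)^2\kappa q(t).$$
The integral of $q(t)$ over these rays is $(1-o(1))f(t)$. This proves the lower bound.

We have shown that $\mathbb Ee^{-y\zeta/\ell}/(\mu\ell)\to1/y$ for every $y>0$. By the continuity theorem for Laplace transforms, the law of $\zeta/\ell$ divided by $\mu\ell$ converges vaguely to Lebesgue measure on $[0,\infty)$. Finally, $\mu\ell\to0$ because $\log\alpha\sim-\Psi$. ∎

### 5.2. *Decorrelation of the estimated gene effect*

For large $k$ and a fixed genome-wide level, Proposition 3 covers only segments whose lengths tend to zero. The score matrices on neighboring segments are then highly correlated. The next lemma shows that their maximizing directions are nevertheless almost orthogonal. This is a form of eigenvector chaos (Chatterjee, 2014).

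**Lemma 3.** *Let $k\to\infty$ and $d=k^{-1/50}$, and use the balanced frame. Put $\rho=e^{-4d}$ and $\varsigma^2=1-\rho^2$. Let $H=\rho H_1+\varsigma H_2$, where $H_1$ and $H_2$ have the stationary law. Let $v$ be a random unit vector such that $H_2$ is independent of $(H_1,v)$. With overwhelming probability, every unit vector $b$ with $b^THb\ge t_0$ satisfies $(v^Tb)^2\le k^{-2/5}$.*

*Proof.* We first show that for symmetric $N$ and positive definite $Z$,
$$\mathbb E\lambda_{\max}(N+\varsigma H_2)\le\lambda_{\max}\Big(N+Z^{-1}+\tfrac{\varsigma^2}2\{I\operatorname{tr}Z+R\operatorname{tr}RZ\}\Big)+C\varsigma^2\|Z\|_F. \tag{14}$$
The first term on the right is the expression in the formula of Lehner (1999).

Express the positive definite matrices $B_1,B_2$ in the balanced coordinates, where their norms are bounded, and put $x_j=B_j^{1/2}b$. For any vectors $x,x'$,
$$|x|^4+|x'|^4-2(x^Tx')^2\le2\big|\,|x|x-|x'|x'\big|^2 .$$
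By the Sudakov–Fernique inequality, replacing $\varsigma b^TH_2b$ by $g^Tb$ can only increase the expected maximum over unit $b$. Here $g=\sqrt2\,\varsigma\sum_j|x_j|B_j^{1/2}\xi_j$, and $\xi_1,\xi_2$ are independent standard normal vectors.

Now use $g^Tb\le b^TZ^{-1}b+g^TZg/4$. Each of the four variables $\xi_j^TB_j^{1/2}ZB_l^{1/2}\xi_l$ differs from $\delta_{jl}\operatorname{tr}B_jZ$ by $O(\|Z\|_F)$ in $L^1$. Since $\sum_jB_j\operatorname{tr}B_jZ=I\operatorname{tr}Z+R\operatorname{tr}RZ$, (14) follows.

Condition on $(H_1,v)$, and take
$$N=\rho H_1+t_0d^2vv^T,\qquad \omega=\tfrac{t_0}2(\rho+1/\rho),\qquad Z=(\rho\omega I-N)^{-1}.$$
We have $\omega-t_0\sim8t_0d^2$ and $m_{\rm sc}(\rho+1/\rho)=-\rho$. By Lemma 1(a), (E1) and (E3), with overwhelming probability $Z$ is positive definite and
$$\|Z\|\le\frac C{t_0d^2},\qquad \operatorname{tr}Z=t_0+O(1),\qquad \operatorname{tr}RZ=O(1).$$
Here we used that the rank-one term changes each trace by $O(\|Z\|)$.

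Since $\rho\omega+\varsigma^2t_0/2=t_0$, the right side of (14) is at most $t_0+C/d$. By Gaussian concentration, $\lambda_{\max}(H+t_0d^2vv^T)\le t_0+C'/d$ with overwhelming probability. Evaluating at $b$ gives $(v^Tb)^2\le C'/(t_0d^3)=O(k^{-0.44})$. ∎

### 5.3. *Proofs of Theorem 1 and Corollary 1*

Take any sequence with $\alpha\to0$. It is high by Proposition 2. We first treat one chromosome of length $L\ge L_0$, and show that $\alpha_{\rm gw}\sim1-e^{-\mu L}$. We may assume that one of three cases holds.

1. $\Psi\ge2\log\kappa^2$. Put $\ell=\kappa^{1/2}$ and $d=\kappa^{1/4}$.
2. $0.98\log\kappa^2\le\Psi<2\log\kappa^2$. Since $\Psi\asymp\kappa^3/t$, we have $k\to\infty$ and $\kappa=k^{1/6+o(1)}$. Put $\ell=k^{-1/100}$ and $d=k^{-1/50}$.
3. $\Psi<0.98\log\kappa^2$.

In cases 1 and 2, Proposition 3 applies to $\ell$, and $d=o(\ell)$. If $L/\ell$ is bounded, we are in case 1, and Proposition 3 applies to $L$ itself. So assume $L/\ell\to\infty$.

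*Upper bound in cases 1 and 2.* Cover the chromosome by $\lceil L/\ell\rceil$ segments of length $\ell$. All covariances in (1) are nonnegative, so Slepian's inequality gives
$$1-\alpha_{\rm gw}\ge\{1-(1+o(1))\mu\ell\}^{\lceil L/\ell\rceil}=e^{-(1+o(1))\mu L}.$$

*Lower bound in cases 1 and 2.* Take $n=\min\{\lfloor L/(\ell+d)\rfloor,\lceil e^{2\Psi}\rceil\}$ segments of length $\ell$, separated by gaps of length $d$. Put
$$h=\frac1{\kappa\Psi},\qquad K=3\kappa\Psi^2,\qquad \chi(r)=\exp\{-e^{K(r-t-h)}\}.$$
Moving $t$ by $O(h)$ changes $\mu$ by a factor $1+o(1)$.

Let $M_j$ be the maximum of $T(H(z))$ over a finite grid in segment $j$, using translates of one grid. Choose it fine enough that $\mathbb P(M_j>t+2h)\ge(1-o(1))\mu\ell$. In case 2, mesh $k^{-3}$ suffices: with overwhelming probability, $H$ varies by at most $k^{-1/2}\le h$ in operator norm on every cell of the segment. Then
$$p:=\mathbb E\{1-\chi(M_j)\}\ge(1-o(1))\mu\ell\ge e^{-(1+o(1))\Psi}.$$

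We claim that, uniformly in $j\le n$,
$$\operatorname{Cov}\Big(\prod_{i<j}\chi(M_i),\ \chi(M_j)\Big)\le o(p). \tag{15}$$
Apply (2). The gradient of $M_i$ is a single matrix $a_ia_i^T$ at the maximizing grid point, with $|B(a_i,a_i)|=1$. The gradient of the product is therefore a combination of such matrices. Its coefficients have total absolute value $KSe^{-S}\le K$, where $S=\sum_{i<j}e^{K(M_i-t-h)}$. Also $|\chi'|\le K(1-\chi)$.

Let $b$ be the maximizing direction in segment $j$ for the interpolated process in (2). By (1), the covariance between $a_ia_i^T$ and $bb^T$ is at most $e^{-4d}|B(a_i,b)|^2\le e^{-4d}$. In case 1, $K\le3\kappa^5$, so the left side of (15) is at most $K^2e^{-4d}p=o(p)$.

In case 2, the interpolated process is again a stationary Ornstein–Uhlenbeck process. For a grid point $z$ in segment $j$, its innovation over $[z-d,z]$ is independent of its value at $z-d$ and of all $a_i$ with $i<j$. Apply Lemma 3 with $v$ parallel to $a_i$ and to $Ra_i$. There are only polynomially many choices of $i$ and $z$, and $|a_i|,|b|\le1$ in the balanced frame. Hence, with overwhelming probability, $|B(a_i,b)|^2\le2k^{-2/5}$ whenever the maximum in segment $j$ is at least $t$. Below $t$ we have $|\chi'|\le Ke^{-3\Psi}$. So for every $D$, the left side of (15) is at most
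$$K^2\{2k^{-2/5}p+e^{-3\Psi}+O(k^{-D})\}.$$
This is $o(p)$, because $K^2=k^{1/3+o(1)}\le e^{1.1\Psi}$ and $\Psi=O(\log k)$. This proves (15).

Iterating (15) gives
$$1-\mathbb E\prod_{j\le n}\chi(M_j)\ge(1-o(1))\{1-(1-p)^n\}.$$
If every $M_j\le t$, the product is at least $1-ne^{-3\Psi}$. Therefore
$$\alpha_{\rm gw}\ge(1-o(1))(1-e^{-np})-ne^{-3\Psi}.$$
The last term is $o(\min\{1,np\})$. By the choice of $n$, either $np\ge(1-o(1))\mu L$ or $np\to\infty$. The lower bound follows.

*Case 3.* Here $\mu\to\infty$ by Proposition 2, so we need $\alpha_{\rm gw}\to1$. Choose $t'>t$ with $\Psi(t')=0.98\log\kappa(t')^2$. Case 2 applies at $t'$, and the rate there also tends to infinity. So the scan exceeds $t'$, and hence $t$, whp.

*Several chromosomes.* The relative error just obtained is uniform over lengths of at least $L_0$. Chromosomes are independent. For $p_c\in[0,1]$, the function $s\mapsto1-\prod_c(1-sp_c)_+$ is concave and nondecreasing, and it vanishes at zero. Combining chromosomes therefore preserves the relative error. Since $\kappa^2=x-2k$, Theorem 1 follows. ∎

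For Corollary 1, first take the pointwise level $\alpha=k^{-1/4}$. The sequence is high, so $\kappa^2\gg k^{1/3}$ and $\mu\to\infty$. Hence $\alpha_{\rm gw}\to1$, and by monotonicity the same holds at every fixed pointwise level.

A fixed genome-wide level therefore requires $\alpha\to0$, and Theorem 1 then gives $\kappa^2\alpha\asymp1$. By Proposition 2, $\Psi\sim\log\kappa^2$. This forces $\kappa=k^{1/6+o(1)}$ and $t\sim t_0$, so that
$$\frac{\kappa^3}{3t_0}\sim\Psi\sim\frac13\log k .$$
Solving for $\kappa^2$ proves the corollary. ∎

### 5.4. *Proof of Theorem 2*

By path continuity, it suffices to treat finitely many positions $z_1,\dots,z_n$. Write $T_j=T(H(z_j))$, and let $Z_j$ be the one-trait normal scores. Their correlations $\rho_{ij}$ are nonnegative. Hence
$$w_j(r)=\mathbb P(Z_i\le t\text{ for all }i>j\mid Z_j=r)$$
is nonincreasing in $r$.

Condition on $H(z_j)$, and let $a$ be its maximizer. By (1), the vector $(a^TH(z_i)a)_i$ has the law of $(Z_i)_i$ given $Z_j=T_j$. Also $T_i\ge a^TH(z_i)a$. Decomposing by the last exceedance gives
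$$\alpha_{\rm gw}\le\alpha\sum_j\mathbb E[w_j(T)\mid T>t].$$
By (10), $f/\varphi$ is nondecreasing. So $T$ given $T>t$ is stochastically at least as large as $Z_j$ given $Z_j>t$. The sum is therefore at most $\sum_j\mathbb E[w_j(Z_j)\mid Z_j>t]=P_1(t)/\bar\Phi(t)$.

For the lower bound we use Borell's inequality in the form given by Neeman (2014). Suppose standard Gaussian vectors $X_i$ have cross-covariances $\rho_{ij}I$ with $\rho_{ij}\ge0$. Then, among sets of given Gaussian measure, a half-space maximizes the probability of containing all the $X_i$. Apply this to the set $\{T\le t\}$. ∎

## 6. Proposed method for calculating genome-wide P values

Suppose the largest LRT in a scan is $x$.

STEP 1: Compute the pointwise P value $\alpha(x)$, for example by the method of Han and Chang (2008).

STEP 2: For a dense map and small $\alpha(x)$, report $1-\exp\{-4L(x-2k)\alpha(x)\}$.

STEP 3: For a sparse set of test positions, or for bounds that do not require small $\alpha(x)$, use Theorem 2. This needs only the one-trait score process.

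As an example, let $k=2$ with $G$ proportional to $E$, as in the main simulations of Han and Chang. Then $R=0$, and $T$ has the law of $(Z+\chi_2)/\sqrt2$, with $Z$ standard normal and $\chi_2$ an independent chi variable. Hence
$$\alpha(x)=\bar\Phi(\sqrt{2x})+2^{-1/2}e^{-x/2}\Phi(\sqrt x).$$
This gives $\mathbb P(T\le0)=0.146$, close to their simulated value of $0.1477$.

With $L=33$, Step 2 gives a 5% genome-wide threshold of $x\approx20.6$, or a LOD score of about $4.5$. The corresponding pointwise level is about $2.3\times10^{-5}$, nearly the same as for one trait. Corollary 1 shows that this agreement cannot persist as $k$ grows.

## 7. Discussion

The pointwise null distribution of this test depends on two unknown covariance matrices. To leading order, the correction for scanning does not. The reason is Proposition 1. Along almost every relevant ray, the null density decays at rate $\sqrt{x-2k}$, whatever $G$ and $E$ may be. The Gaussian factor alone would give $\sqrt x$, and the curvature of the parameter cone accounts for the difference.

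When $G$ is proportional to $E$, $T(H(z))$ is the top eigenvalue of the stationary real symmetric matrix Ornstein–Uhlenbeck process. Theorem 1 then describes its high excursions uniformly in the dimension. The range runs from the upper tail of the Tracy–Widom law to the Gaussian tail.

The results have three limitations. They concern the large-sample limit, and do not say how many sib pairs are needed for a given $k$. Theorem 1 gives no rate of convergence, and its accuracy at conventional thresholds has not been checked by simulation here. Finally, the proofs do not cover incomplete marker information or general pedigrees, where the score covariance need not have the form (1).

## References

Alt, J., Erdős, L., Krüger, T. and Schröder, D. (2020). Correlated random matrices: band rigidity and edge universality. *Annals of Probability* **48**. arXiv:1804.07744.

Azaïs, J.-M. and Wschebor, M. (2008). A general expression for the distribution of the maximum of a Gaussian field and the approximation of the tail. *Stochastic Processes and their Applications* **118**.

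Ben Arous, G., Dembo, A. and Guionnet, A. (2001). Aging of spherical spin glasses. *Probability Theory and Related Fields* **120**.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **70**.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Chen, L. and Pu, F. (2026). Gumbel fluctuations of the maximum of the Airy$_1$ process. arXiv:2611.23658.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics* **25**.

Dupuis, J. and Siegmund, D. (1999). Statistical methods for mapping quantitative trait loci from a dense set of markers. *Genetics* **151**.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica* **53**.

Ekvall, K. O., Hössjer, O., Bottai, M. and Albin, J. M. P. (2026). Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471.

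Feingold, E., Brown, P. O. and Siegmund, D. (1993). Gaussian models for genetic linkage analysis using complete high-resolution maps of identity by descent. *American Journal of Human Genetics* **53**.

Fukushima, M., Oshima, Y. and Takeda, M. (2011). *Dirichlet Forms and Symmetric Markov Processes*, 2nd edition. De Gruyter.

Han, S. S. and Chang, J. T. (2008). Reconsidering the asymptotic null distribution of likelihood ratio tests for genetic linkage in multivariate variance components models. arXiv:0808.2000.

Kuriki, S. and Takemura, A. (2001). Tail probabilities of the maxima of multilinear forms and their applications. *Annals of Statistics* **29**.

Lander, E. and Kruglyak, L. (1995). Genetic dissection of complex traits: guidelines for interpreting and reporting linkage results. *Nature Genetics* **11**.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *American Journal of Mathematics* **121**.

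Neeman, J. (2014). A multidimensional version of noise stability. *Electronic Communications in Probability* **19**.

Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. American Mathematical Society.

Pitt, L. D. (1982). Positively correlated normal variables are associated. *Annals of Probability* **10**.

Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *Journal of the American Statistical Association* **82**.
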